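# When Fractional Bethe Free Energies Overestimate: Sharp Thresholds for Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the parameter $\alpha$ of the Gaussian fractional Bethe free energy must be for its estimates to be upper bounds. Suppose that the normalized information matrix has smallest eigenvalue at least $1-\lambda$. We show that the approximation bounds the partition function from above once $\alpha\ge 2(-\lambda-\log(1-\lambda))/\lambda^2$, and that every stationary point bounds every marginal variance from above once $\alpha\ge 1/(1-\lambda)$. Both thresholds are optimal. Neither depends on the graph, whereas tree reweighting needs $\alpha\ge N/2$ on a complete graph with $N$ nodes. The partition function bound already holds at the stationary point reached by a monotone iteration from the mean field solution, so it can be finite even when the free energy is unbounded from below. For pairwise normalizable models we also find the exact threshold below which all variances are underestimated.

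## 1 Introduction

Approximate inference methods are easier to use when the direction of their error is known. In Gaussian models the mean field approximation has this property, since it underestimates both the partition function and the marginal variances. The Bethe approximation gives exact means (Weiss and Freeman, 2001), but its other errors can have either sign. The fractional Bethe free energies of Wiegerinck and Heskes (2003) connect the two through a parameter $\alpha$, with mean field at $\alpha\to0$ and Bethe at $\alpha=1$, and they continue to all $\alpha>1$.

Cseke and Heskes (2008, 2011) studied this family for Gaussian networks. They showed that it is non-increasing in $\alpha$ and that, apart from a boundary case, it is bounded from below exactly when the model is pairwise normalizable. They also observed that an unbounded free energy can have a useful local minimum, which is lost when $\alpha$ is raised far enough to make the problem convex. This is unfortunate, because convexification is the standard route to upper bounds. The bound of Wainwright et al. (2002) uses the edge probabilities of a random spanning tree as weights. With a common weight $1/\alpha$, this requires $\alpha\ge|E|/(N-1)$ on a graph with $N$ nodes and $|E|$ edges.

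Other results on the direction of the error concern special models or other approximations. For attractive models, the Bethe approximation bounds the partition function from below (Ruozzi, 2017), and in the Gaussian case it also underestimates the variances (Malioutov et al., 2006). Behjoo and Chertkov (2023) interpolate between Bethe and tree weights to reach an exact, model dependent weight for attractive Ising models. Margossian et al. (2024) order the variances obtained from global $\alpha$-divergences. The closest precedent for a universal fractional parameter that we know of concerns the permanent, where Anari and Rezaei (2019) proved an upper bound conjectured by Chertkov and Yedidia (2013).

In this paper we ask whether the Gaussian fractional approximation becomes an upper bound long before it becomes convex. We show that it does, and we determine the required $\alpha$ exactly as a function of the smallest eigenvalue of the information matrix. For the partition function the dependence is only logarithmic. No assumption is made on the graph or on the signs of the interactions.

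## 2 Background

We consider $p(\mathbf x)=Z^{-1}\exp\{\mathbf h^T\mathbf x-\frac12\mathbf x^T\mathbf J\mathbf x\}$ on $\mathbb R^N$, with $\mathbf J$ positive definite. After rescaling the variables, $\mathbf J=\mathbf I+\mathbf R$ with $\operatorname{diag}(\mathbf R)=\mathbf 0$. We write $i\sim j$ when $R_{ij}\ne0$, and $\sum_{i\sim j}$ counts each edge once.

Let $|\mathbf R|$ be the entrywise absolute value of $\mathbf R$. The model is pairwise normalizable exactly when $\lambda_{max}(|\mathbf R|)<1$ (Malioutov et al., 2006). The condition $\lambda_{max}(|\mathbf R|)\le\lambda$ implies $\lambda_{min}(\mathbf J)\ge1-\lambda$, but the latter is much weaker.

We will repeatedly use the Schur complement formula. If $\mathbf B$ is positive definite and $\mathbf b$ is its $i$th column with the diagonal entry removed, then

$$B_{ii}-1/[\mathbf B^{-1}]_{ii}=\mathbf b^T(\mathbf B_{\setminus i,\setminus i})^{-1}\mathbf b\ \ge\ \max\Big\{\frac{\|\mathbf b\|^2}{\lambda_{max}(\mathbf B)},\ \max_{j\ne i}\frac{B_{ij}^2}{B_{jj}}\Big\}.\tag{1}$$

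In particular, $[\mathbf B^{-1}]_{ii}\ge1/B_{ii}$.

As in Cseke and Heskes (2008), the approximate marginals are Gaussian, with means $m_i$, variances $v_i>0$ and edge correlations $\rho_{ij}\in(-1,1)$. Put $\mathbf V=\operatorname{diag}(\mathbf v)$ and

$$\mathbf H=\mathbf H(\mathbf v)=\mathbf V^{1/2}\mathbf J\mathbf V^{1/2}.$$

With all constants retained, the fractional Bethe free energy for $\alpha>0$ is

$$F_\alpha=-\mathbf h^T\mathbf m+\tfrac12\mathbf m^T\mathbf J\mathbf m+\tfrac12\sum_i\big(v_i-\log(2\pi ev_i)\big)+\sum_{i\sim j}\Big(H_{ij}\rho_{ij}-\frac{\log(1-\rho_{ij}^2)}{2\alpha}\Big).$$

Its minimum approximates $-\log Z$. The means separate from the other variables, and we fix them at their optimum $\mathbf m=\mathbf J^{-1}\mathbf h$. Then

$$-2(F_\alpha+\log Z)=W(\mathbf v,\boldsymbol\rho)+\log\det\mathbf J,\tag{2}$$

where

$$W(\mathbf v,\boldsymbol\rho)=\sum_i(1-v_i+\log v_i)+\sum_{i\sim j}\Big(-2H_{ij}\rho_{ij}+\frac1\alpha\log(1-\rho_{ij}^2)\Big).$$

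The function $W$ is strictly concave in $\boldsymbol\rho$, with maximum at $\rho_{ij}/(1-\rho_{ij}^2)=-\alpha H_{ij}$. The maximal value is

$$W^c(\mathbf v)=\sum_i(1-v_i+\log v_i)+\frac1\alpha\sum_{i\sim j}G(\alpha H_{ij}),$$

where

$$\psi(x)=\tfrac12\big(\sqrt{1+4x^2}-1\big),\qquad G(x)=2\psi(x)-\log(1+\psi(x)).$$

These functions satisfy $\psi(1+\psi)=x^2$, $|\psi'|<1$ and $xG'(x)=2\psi(x)$, as well as

$$|x|-\tfrac12\le\psi(x)\le\min\{|x|,x^2\},\qquad G(x)\le\min\{2|x|,x^2\}.$$

If $\lambda_{max}(|\mathbf R|)\le\lambda<1$, then $W^c\le\sum_i(1-(1-\lambda)v_i+\log v_i)$. Hence in a pairwise normalizable model $F_\alpha$ attains its global minimum at a stationary point.

## 3 Main results

In this section we first describe the stationary points and prove a maximum principle for their variances. We then bound a sum of pairwise mutual informations in terms of eigenvalues, which lets us compare $W$ with $\log\det\mathbf J$. Inequalities between vectors are meant entrywise.

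Write $\psi_{ij}=\psi(\alpha H_{ij})$ and $U_i(\mathbf v)=1+\frac1\alpha\sum_{j\ne i}\psi_{ij}$. Differentiation gives the following.

**Property 1.** *We have $v_i\,\partial W^c/\partial v_i=U_i(\mathbf v)-v_i$. The stationary points of $F_\alpha$ therefore correspond to the solutions of*

$$\alpha(H_{ii}-1)=\sum_{j\ne i}\psi(\alpha H_{ij}),\qquad i=1,\dots,N,\tag{3}$$

*and they satisfy $\mathbf v\ge\mathbf 1$.*

For $\alpha=1$, these equations and their extremal solution are studied in detail by Watanabe (2026). We need the following facts for general $\alpha$.

**Property 2.** *Suppose that $\mathbf U(\mathbf v)\le\mathbf v$ for some $\mathbf v$, for example a stationary point. Then the iteration $\mathbf v\leftarrow\mathbf U(\mathbf v)$, started at the mean field solution $\mathbf 1$, increases to a stationary point $\underline{\mathbf v}$ that lies below all other stationary points. Moreover, $\underline{\mathbf v}$ maximizes $W^c$ over $\mathbf 0<\mathbf v\le\underline{\mathbf v}$.*

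*Proof:* The map $\mathbf U$ is continuous and non-decreasing, and $\mathbf U\ge\mathbf 1$. The iterates therefore increase and stay below every $\mathbf v$ with $\mathbf U(\mathbf v)\le\mathbf v$. This proves the first claim.

On the box $\mathbf 0<\mathbf v\le\underline{\mathbf v}$, the function $W^c$ tends to $-\infty$ when a coordinate tends to zero, so it has a maximizer $\mathbf w$. If $w_i<\underline v_i$, then $U_i(\mathbf w)=w_i$. If $w_i=\underline v_i$, then $U_i(\mathbf w)\le U_i(\underline{\mathbf v})=w_i$. Thus $\mathbf U(\mathbf w)\le\mathbf w$, which forces $\mathbf w\ge\underline{\mathbf v}$. ∎

We call $\underline{\mathbf v}$ the *least stationary point*. Since $[\mathbf H^{-1}]_{ii}=[\mathbf J^{-1}]_{ii}/v_i$, comparing exact and approximate variances amounts to comparing the diagonal of $\mathbf H^{-1}$ with 1.

**Lemma 1.** *Let $\mathbf H$ be any positive definite matrix satisfying (3), and let $\kappa=\max_i[\mathbf H^{-1}]_{ii}$. Suppose that $\lambda_{max}(\mathbf H^{-1})\le\alpha\max\{1,\kappa\}$, or that each row of $\mathbf H$ has at most $\alpha$ non-zero off-diagonal entries. Then $\kappa\le1$.*

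*Proof:* Suppose that $\kappa=[\mathbf H^{-1}]_{ii}>1$. Put $\mathbf B=\mathbf H^{-1}/\kappa$ and $\tau=1-1/(\kappa H_{ii})$. Since $B_{ii}=1$ and $B_{jj}\le1$, formula (1) gives $B_{ij}^2\le\tau$ for all $j\ne i$.

Let $j$ range over the indices $j\ne i$ with $H_{ij}\ne0$. We have $\sum_jB_{ij}^2\le\alpha\tau$, by (1) under the first hypothesis and by counting under the second. The identity $[\mathbf H\mathbf B]_{ii}=1/\kappa$ gives $-\sum_jH_{ij}B_{ij}=H_{ii}\tau$.

By the inequality of arithmetic and geometric means,

$$2\alpha|H_{ij}B_{ij}|=2\sqrt{\psi_{ij}\cdot(1+\psi_{ij})B_{ij}^2}\le\psi_{ij}+(1+\psi_{ij})B_{ij}^2\le(1+\tau)\psi_{ij}+B_{ij}^2 .$$

Summing over $j$ and using (3), we get $2H_{ii}\tau\le(1+\tau)(H_{ii}-1)+\tau$. This rearranges to $H_{ii}(1-\tau)\ge1$, that is, $\kappa\le1$, a contradiction. ∎

The next lemma says that a correlation matrix with no large eigenvalue can have many strong correlations only if it has many small eigenvalues. We write $x_+=\max\{x,0\}$.

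**Lemma 2.** *Let $\mathbf C$ be positive definite with unit diagonal and eigenvalues $c_k\le1+y$, where $y>0$. For every integer $n\ge2$,*

$$\sum_{i<j}|C_{ij}|^{n+1}\le y\sum_k(1-c_k)_+^n .\tag{4}$$

*Consequently,*

$$-\sum_{i<j}\log(1-C_{ij}^2)\le\sum_kL_y(c_k),\qquad L_y(c)=\frac{(c-1)^2}2+y\sum_{m\ge2}\frac{(1-c)_+^{2m-1}}m.\tag{5}$$

*Proof:* Let $\mathbf M=(\mathbf I-\mathbf C)_+$, defined through the spectral decomposition, and let $s_i=\sum_{j\ne i}C_{ij}^2$. One of the unit vectors $\mathbf e=(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ has $\mathbf e^T\mathbf C\mathbf e=1-|C_{ij}|$. The function $c\mapsto(1-c)_+^{n-1}$ is convex and non-negative, so Jensen's inequality gives

$$|C_{ij}|^{n-1}\le\mathbf e^T\mathbf M^{n-1}\mathbf e\le[\mathbf M^{n-1}]_{ii}+[\mathbf M^{n-1}]_{jj}.$$

The left side of (4) is thus at most $\sum_is_i[\mathbf M^{n-1}]_{ii}$. It remains to show that $s_i[\mathbf M^{n-1}]_{ii}\le y[\mathbf M^n]_{ii}$.

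Fix $i$, and let the random variable $u$ be distributed according to the spectral measure of $\mathbf C-\mathbf I$ at $\mathbf e_i$. Then $u\le y$, $\mathbb Eu=0$ and $\mathbb Eu^2=s_i$. Put $\mu_0=\mathbb P(u<0)$, and $\mu_l=\mathbb E(-u)_+^l=[\mathbf M^l]_{ii}$ for $l\ge1$. Since $\mathbb Eu_+=\mu_1$, we have

$$s_i\le y\mu_1+\mu_2,\qquad \mu_1\le y(1-\mu_0).$$

Moments of a positive measure on $(0,\infty)$ are log-convex, so $\mu_1\mu_{n-1}\le\mu_0\mu_n$ and $\mu_2\mu_{n-1}\le\mu_1\mu_n$. Hence

$$s_i\mu_{n-1}\le(y\mu_0+\mu_1)\mu_n\le y\mu_n,$$

which proves (4).

For (5), expand $-\log(1-C_{ij}^2)=\sum_{m\ge1}C_{ij}^{2m}/m$. The terms with $m=1$ sum to $\frac12\sum_k(c_k-1)^2$. For the others, use (4) with $n=2m-1$. ∎

For $0<\lambda<1$ we define the three thresholds

$$\alpha_Z(\lambda)=\frac{2(-\lambda-\log(1-\lambda))}{\lambda^2},\qquad\alpha_+(\lambda)=\frac1{1-\lambda},\qquad\alpha_-(\lambda)=\frac1{1+\lambda}-\psi\Big(\frac\lambda{1+\lambda}\Big).$$

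If $t$ has density $2t$ on $[0,1]$, then $\alpha_Z(\lambda)=\mathbb E[1/(1-\lambda t)]$. Thus $\alpha_Z$ increases continuously from $\alpha_Z(0)=1$ to infinity, and $\alpha_Z<\alpha_+$.

**Lemma 3.** *Let $\alpha=\alpha_Z(\lambda)$, $y=\alpha\lambda$ and $\epsilon=1/\alpha-(1-\lambda)$. Then $0<\epsilon\le\lambda/3$. For every $\eta\ge1-\lambda$, the number $c=(1+\epsilon)/(\eta+\epsilon)$ satisfies*

$$c\le\alpha(1+\epsilon)=1+y\qquad\text{and}\qquad L_y(c)\le\alpha\,(c-\eta c+\log\eta).$$

*Proof:* We have $\alpha<1/(1-\lambda)$, and $\alpha\ge1/(1-2\lambda/3)$ by Jensen's inequality. These give the bounds on $\epsilon$. The bound on $c$ follows from $\eta+\epsilon\ge1/\alpha$. For the last inequality we distinguish two cases.

*Case $\eta\le1$.* Put $a=1-\eta\in[0,\lambda]$, $z=\lambda-a$ and $g=1/(z+1/\alpha)$. Then $c=1+ag\ge1$ and

$$c-\eta c+\log\eta=a^2g-\tfrac12a^2\alpha_Z(a).$$

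It is therefore enough to show that $2g-g^2/\alpha\ge\alpha_Z(a)$. By the Cauchy–Schwarz inequality,

$$\alpha_Z(x)^2\le\mathbb E[1/t]\;\mathbb E\big[t/(1-xt)^2\big]=2\alpha_Z'(x),$$

so $(1/\alpha_Z)'\le-\frac12$. Consequently

$$\frac1{2g-g^2/\alpha}=\frac1\alpha+\frac{z^2}{2z+1/\alpha}\le\frac1{\alpha_Z(\lambda)}+\frac z2\le\frac1{\alpha_Z(a)}.$$

*Case $\eta>1$.* Put $w=1-c\in(0,1)$. Then $\eta c=1+\epsilon w$, and

$$c-\eta c+\log\eta=-w-\log(1-w)-\epsilon w+\log(1+\epsilon w)\ge\frac{1-\epsilon^2}2w^2+\sum_{n\ge3}\frac{w^n}n.$$

Now $\alpha(1-\epsilon^2)-1=\alpha(\lambda-\epsilon-\epsilon^2)\ge y/3$ and $\alpha\ge y$. Hence

$$\alpha(c-\eta c+\log\eta)-\frac{w^2}2\ge y\Big(\frac{w^2}6+\frac{w^3}3\Big)+y\sum_{m\ge3}\Big(\frac{w^{2m-2}}{2m-2}+\frac{w^{2m-1}}{2m-1}\Big)\ge y\sum_{m\ge2}\frac{w^{2m-1}}m.\qquad∎$$

For underestimation we need an upper bound on the stationary variances.

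**Lemma 4.** *If $\lambda_{max}(|\mathbf R|)\le\lambda$ and $\alpha\le\alpha_-(\lambda)$, then every stationary point satisfies $\alpha v_i\le1/(1+\lambda)$ for all $i$.*

*Proof:* Note that $\alpha<1/(1+\lambda)<1$, so we may assume that there is an edge. Perron vectors of the connected components give $\mathbf u>\mathbf 0$ with $|\mathbf R|\mathbf u\le\lambda\mathbf u$. The matrix $P_{ij}=|R_{ij}|u_j/u_i$ has row sums at most $\lambda$, and $P_{ij}P_{ji}=R_{ij}^2$.

For $i\sim j$ put $\phi_{ij}=\alpha P_{ij}v_i-\psi_{ij}$. By (3) and the identity $\psi(1+\psi)=x^2$,

$$\sum_j\phi_{ij}<\alpha<1,\qquad(\psi_{ij}+\phi_{ij})(\psi_{ij}+\phi_{ji})=\psi_{ij}(1+\psi_{ij}),$$

and both factors on the left are positive.

We claim that all $\phi_{ij}$ are positive. If $\phi_{ij}\le0$, then $\phi_{ji}\ge1$ and $\phi_{ij}+\phi_{ji}=1-\phi_{ij}\phi_{ji}/\psi_{ij}\ge1$. Let $S$ be the set of rows containing an entry at least 1. Every row in $S$ also contains a negative entry, because its sum is less than 1. Pair each non-positive entry in these rows with its transpose, which also lies in a row of $S$. This gives at least $|S|$ disjoint pairs, each with sum at least 1, and the remaining entries are positive. The rows in $S$ thus have total at least $|S|$. Since each row sum is less than 1, $S$ is empty, and the claim follows.

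Therefore $\theta_{ij}=\psi_{ij}/(\alpha P_{ij}v_i)<1$ on every edge. Let $\theta=\theta_{ij}$ be the largest of these numbers. Equation (3) reads $1/v_k=1-\sum_lP_{kl}\theta_{kl}$, so

$$\theta=\frac{\alpha P_{ji}v_j}{1+\psi_{ij}}=\frac{\alpha P_{ji}}{1-\sum_lP_{jl}\theta_{jl}+\alpha P_{ji}\theta_{ji}}\le\frac{\alpha P_{ji}}{1-\lambda\theta+\alpha P_{ji}\theta}.$$

Since $P_{ji}\le\lambda$, this gives $f(\theta)\le0$ for the concave function $f(x)=x(1-\lambda x)-\alpha\lambda(1-x^2)$.

Define $\theta_0\in(0,1)$ by $\theta_0/(1-\theta_0^2)=\lambda/(1+\lambda)$. Then $\alpha_-(\lambda)=(1-\lambda\theta_0)/(1+\lambda)$, so $f(\theta_0)\ge0$. Also $f(1)>0$. Thus $f>0$ on $(\theta_0,1]$, and $\theta\le\theta_0$. We conclude that $\alpha v_k\le\alpha_-(\lambda)/(1-\lambda\theta_0)=1/(1+\lambda)$ for all $k$. ∎

Combining the lemmas, we obtain our main result.

**Theorem.** *Let $0<\lambda<1$. For Gaussian networks with any graph and any signs, the following statements hold.*

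1. *If $\lambda_{min}(\mathbf J)\ge1-\lambda$ and $\alpha\ge\alpha_Z(\lambda)$, then $\inf F_\alpha\le-\log Z$. If $F_\alpha$ has a stationary point, then $F_\alpha\le-\log Z$ already holds at the least stationary point.*

2. *If $\lambda_{min}(\mathbf J)\ge1-\lambda$ and $\alpha\ge\alpha_+(\lambda)$, then every stationary point satisfies $v_i\ge[\mathbf J^{-1}]_{ii}$ for all $i$. The same holds whenever $\alpha$ is at least the largest eigenvalue of the correlation matrix of $p$, or at least the maximum degree.*

3. *If $\lambda_{max}(|\mathbf R|)\le\lambda$ and $\alpha\le\alpha_-(\lambda)$, then every stationary point satisfies $v_i\le[\mathbf J^{-1}]_{ii}$ for all $i$.*

*The three thresholds are optimal. For every $\alpha>0$ on the other side of a threshold, there is a model with $\lambda_{max}(|\mathbf R|)=\lambda$ in which the corresponding inequality fails at every stationary point, including the global minimum.*

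*Proof:*

*Statement (1):* By increasing $\lambda$ we may assume that $\alpha=\alpha_Z(\lambda)$. Take $\epsilon$ and $y$ from Lemma 3. We construct trial marginals from a diagonally loaded model. (Johnson et al. (2009) use diagonal loading for another purpose, to make message passing converge.) Define

$$\mathbf C(\mathbf v)=(1+\epsilon)\big(\mathbf H(\mathbf v)+\epsilon\mathbf I\big)^{-1},\qquad T_i(\mathbf v)=v_i\,C_{ii}(\mathbf v)=(1+\epsilon)\big[(\mathbf J+\epsilon\mathbf V^{-1})^{-1}\big]_{ii}.$$

The map $\mathbf T$ is continuous and non-decreasing, and $T_i\le(1+\epsilon)[\mathbf J^{-1}]_{ii}$. By (1), $\mathbf T(\mathbf 1)\ge\mathbf 1$. Its iterates from $\mathbf 1$ therefore increase to a fixed point $\mathbf w\ge\mathbf 1$. The matrix $\mathbf C=\mathbf C(\mathbf w)$ is positive definite with unit diagonal.

Since $\mathbf w\ge\mathbf 1$, the eigenvalues $\eta_k$ of $\mathbf H(\mathbf w)$ are at least $1-\lambda$. The corresponding eigenvalues of $\mathbf C$ are $c_k=(1+\epsilon)/(\eta_k+\epsilon)$, and $\sum_kc_k=N$. We evaluate $W$ at $\mathbf w$ and $\rho_{ij}=C_{ij}$. Including the logarithmic terms of non-edges only lowers the value, so

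$$\begin{aligned}W^c(\mathbf w)+\log\det\mathbf J&\ge N-\operatorname{Tr}(\mathbf H(\mathbf w)\mathbf C)+\log\det\mathbf H(\mathbf w)+\frac1\alpha\sum_{i<j}\log(1-C_{ij}^2)\\&\ge\sum_k\Big(c_k-\eta_kc_k+\log\eta_k-\frac1\alpha L_y(c_k)\Big)\ \ge\ 0,\end{aligned}$$

by Lemmas 2 and 3. By (2), $\inf F_\alpha\le-\log Z$.

Now suppose that the least stationary point $\underline{\mathbf v}$ exists. Equation (3) depends on $\alpha$ and $\mathbf H$ only through $\alpha(\mathbf H-\mathbf I)$. It is therefore also satisfied by

$$\hat\alpha=\alpha(1+\epsilon),\qquad\hat{\mathbf H}=\frac{\mathbf H(\underline{\mathbf v})+\epsilon\mathbf I}{1+\epsilon}=\mathbf C(\underline{\mathbf v})^{-1}.$$

As $\underline{\mathbf v}\ge\mathbf 1$, Lemma 3 gives $\lambda_{max}(\hat{\mathbf H}^{-1})\le\hat\alpha$. Lemma 1 then gives $C_{ii}(\underline{\mathbf v})\le1$ for all $i$, that is, $\mathbf T(\underline{\mathbf v})\le\underline{\mathbf v}$. The iterates of $\mathbf T$ thus stay below $\underline{\mathbf v}$, and $\mathbf w\le\underline{\mathbf v}$. By Property 2,

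$$W^c(\underline{\mathbf v})\ge W^c(\mathbf w)\ge-\log\det\mathbf J.$$

*Statement (2):* Let $\boldsymbol\Gamma$ be the correlation matrix of $p$. Since $[\mathbf J^{-1}]_{ii}\ge1$, we have $\lambda_{max}(\boldsymbol\Gamma)\le1/\lambda_{min}(\mathbf J)$, so it suffices to prove the second sentence of the statement.

At a stationary point, $\mathbf H^{-1}=\mathbf D\boldsymbol\Gamma\mathbf D$ with $\mathbf D$ diagonal and $D_{ii}^2=[\mathbf J^{-1}]_{ii}/v_i\le\kappa$. Hence $\lambda_{max}(\mathbf H^{-1})\le\kappa\,\lambda_{max}(\boldsymbol\Gamma)$. Under either condition on $\alpha$, Lemma 1 gives $\kappa\le1$.

*Statement (3):* By (3), Lemma 4, and (1) with $\lambda_{max}(\mathbf J)\le1+\lambda$,

$$1-\frac1{v_i}=\sum_{j\ne i}\frac{\alpha v_jR_{ij}^2}{1+\psi_{ij}}\le\frac{\sum_jR_{ij}^2}{1+\lambda}\le1-\frac1{[\mathbf J^{-1}]_{ii}}.\tag{6}$$

Optimality is proved in Examples 1 and 2 below. ∎

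## 4 Examples

The table lists rounded values of the thresholds. For instance, $\alpha=12$ gives an upper bound on $Z$ for every model with $\lambda_{min}(\mathbf J)\ge10^{-3}$, however large or dense.

| $\lambda$ | 0.1 | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| $\alpha_-$ | 0.901 | 0.566 | 0.338 | 0.297 | 0.293 |
| $\alpha_Z$ | 1.072 | 1.545 | 3.463 | 7.377 | 11.84 |
| $\alpha_+$ | 1.111 | 2 | 10 | 100 | 1000 |

**Example 1** (optimality of $\alpha_Z$ and $\alpha_+$). Take the complete graph on $N=K+1$ nodes with $R_{ij}=-\lambda/K$. Fix $\alpha$ and let $K\to\infty$. The eigenvalues of $\mathbf J$ are $1-\lambda$, once, and $1+\lambda/K$, with multiplicity $K$. Hence

$$-\log\det\mathbf J\to\tfrac12\alpha_Z(\lambda)\lambda^2,\qquad K\big([\mathbf J^{-1}]_{ii}-1\big)\to\alpha_+(\lambda)\lambda^2 .$$

Let $v$ be the largest variance at any stationary point. By (3),

$$v-1\le\frac K\alpha\,\psi\Big(\frac{\alpha\lambda v}K\Big)\le\min\Big\{\lambda v,\ \frac{\alpha\lambda^2v^2}K\Big\}.$$

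The first bound gives $v\le1/(1-\lambda)$, and the second then gives $K(v-1)\le\alpha\lambda^2+o(1)$. Using $G(x)\le x^2$, we also get $W^c\le\frac12\alpha\lambda^2+o(1)$. Both estimates are uniform over the stationary points.

For large $K$, all stationary points therefore have $F_\alpha>-\log Z$ if $\alpha<\alpha_Z(\lambda)$, and all their variances are too small if $\alpha<\alpha_+(\lambda)$. ∎

**Example 2** (optimality of $\alpha_-$). Take a triangle with $R_{23}=b\in(0,\lambda)$ and $R_{12}=R_{13}=a>0$, where $2a^2=\lambda(\lambda-b)$. Then $\lambda_{max}(|\mathbf R|)=\lambda$, and by (1),

$$1-1/[\mathbf J^{-1}]_{11}=2a^2/(1+b).$$

At a stationary point put $z=\alpha+\psi_{23}$, so that $\alpha v_j=z+\psi_{1j}$ for $j=2,3$. The equality in (6) holds for every $\alpha$ and gives $1-1/v_1\ge2a^2\min\{z,1\}$. Thus $v_1\le[\mathbf J^{-1}]_{11}$ requires $z\le1/(1+b)$.

Since $\psi_{23}\ge\psi(bz)$ and $z-\psi(bz)$ is increasing in $z$, this implies $\alpha\le z-\psi(bz)\le\alpha_-(b)$. If $\alpha>\alpha_-(\lambda)$, that is impossible for $b$ close to $\lambda$. ∎

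**Example 3** (an unbounded free energy). Let $\mathbf A$ be a Hadamard matrix of order $n\ge16$, and let

$$\mathbf R=r\begin{pmatrix}\mathbf 0&\mathbf A\\\mathbf A^T&\mathbf 0\end{pmatrix},\qquad r=\frac1{3\sqrt n}.$$

Here $\lambda_{min}(\mathbf J)=2/3$, but $\lambda_{max}(|\mathbf R|)=nr>1$. By the theorem of Cseke and Heskes (2008), every $F_\alpha$ is unbounded from below.

Uniform tree weights need $\alpha\ge n^2/(2n-1)>n/2$. For such $\alpha$ there is no stationary point, since its smallest variance $v$ would satisfy

$$v-1\ge\frac n\alpha\psi(\alpha rv)\ge nrv-\frac n{2\alpha}>v-1.$$

For $\alpha=3/2$, however, $U_i(2\cdot\mathbf 1)\le1+4\alpha nr^2<2$. The least stationary point exists by Property 2, and by the Theorem it gives finite upper bounds on $Z$ and on all variances.

The same family shows that statement (1) does not extend to all stationary points. With $\alpha=3/2$ and $r=1/n$, we have $W^c(v\mathbf 1)/N=(1-n/3)\log v+O(1)$ as $v\to\infty$. For $r$ slightly above $1/n$, the function $W^c(v\mathbf 1)$ on $v\ge1$ therefore starts positive, becomes negative, and finally tends to $+\infty$. Its minimizer is a stationary point by symmetry. Since $\log\det\mathbf J\le0$, equation (2) gives $F_\alpha>-\log Z$ there. ∎

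## 5 Conclusions and future research

Upper bounds from Gaussian fractional Bethe free energies do not require convexification. As $\lambda_{min}(\mathbf J)\to0$, the worst case value of $\alpha$ grows like $2\log(1/\lambda_{min}(\mathbf J))$ for the partition function and equals $1/\lambda_{min}(\mathbf J)$ for the variances. Large attractive cliques are extremal in both cases. The bounds hold at the limit of a local iteration whose steps take time linear in the size of the graph, and this iteration converges whenever any stationary point exists.

For a pairwise normalizable model, the limits for $\alpha_-(\lambda)$ and $\alpha_+(\lambda)$ enclose every exact variance in an interval. As $\lambda\to1$, the threshold $\alpha_-(\lambda)$ decreases to $1-1/\sqrt2$. This is therefore the largest $\alpha$ that underestimates the variances of all pairwise normalizable models.

Our results determine the sign of the error and not its size. On a particular model the bounds can be loose, and quadrature bounds that use similar spectral information (Bai and Golub, 1997) can be tighter. It remains open to find the exact thresholds for a fixed graph or for edge dependent $\alpha_{ij}$, and to decide whether similar thresholds exist for power expectation propagation in non-Gaussian models.
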